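# FACTORING THE HESSIAN: EXACT SPECTRA OF ALL LINEAR NETWORKS AND THE LIMIT OF CLOSED FORMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Hessian spectrum of a two-layer linear network with scalar input and output is known in closed form at every point of parameter space. For general architectures, the available formulas rely on the Gauss–Newton approximation or on special weights. We factor the exact Hessian characteristic polynomial of a linear network of *any depth and any widths*, at *arbitrary weights*, for both general and whitened inputs. The spectrum consists of a kernel, a bulk with explicit eigenvalues, multiplicities and eigenvectors, and an explicit number $N$ of outliers, among them the sharpness. We prove that the outliers are the roots of a single irreducible polynomial. Apart from one family, which we solve directly, its Galois group is the full symmetric group $S_N$. This determines exactly which linear networks have a closed-form Hessian spectrum. The list includes networks of depth three and four with unbounded widths. For every architecture off the list, the sharpness has no expression in radicals on any open set.

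## 1 INTRODUCTION

**Motivation.** Exact Hessian eigenvalues show how curvature depends on weights and data while the loss is still large. Singh & Hofmann (2024) and Singh et al. (2026, Theorem 3.1) found them for the network $f(x)=\langle w,v\rangle x$, with $w,v\in\mathbb R^m$ and squared loss. Let $s$ be the second moment of the input and $r$ the residual–input covariance. There are bulk eigenvalues $\pm r$, each of multiplicity $m-1$, and two outliers, which solve

$$\lambda^2-s(\|w\|^2+\|v\|^2)\lambda-r^2-2sr\langle w,v\rangle=0. \tag{1}$$

Singh et al. (2026) reach larger input or output dimension only under structural assumptions on the weights. They ask which further networks have closed-form spectra.

**Challenges in Going Further.** Deeper or wider networks lead to equations of high degree, but degree alone decides nothing. The polynomial behind (1) has degree $2m$ and is solvable because it factors. A complete answer must find every factor for every architecture, show that none was missed, and then exclude hidden relations among the remaining roots.

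**Contributions.** We do this for all fully connected linear networks.

**(1).** We factor the characteristic polynomial at arbitrary weights, give the bulk eigenvalues and eigenvectors, and prove that the outlier factor is irreducible (Section 3.1).

**(2).** We show that the outlier factor has full symmetric Galois group, with one explicit exceptional family (Section 3.2).

**(3).** We list all architectures with a closed-form spectrum and give their outliers (Section 3.3).

**(4).** For two layers we give a width-independent equation for the outliers. We use it to prove the paired-outlier hypothesis of Singh et al. (2026) for orthogonal weights and decorrelated data, and we show that exact pairing fails generically (Section 4).

## 2 RELATED WORK

**Prior Work and Limitations.** The closest results are the two cited above, and our factorization reduces to (1) for widths $(1,m,1)$. J. Singh, Monzio Compagnoni & Orvieto (2026) allow any depth and widths, but replace the Hessian by its Gauss–Newton part. Their formulas are exact for that matrix when the inputs are whitened and, for deep networks, the weights are balanced.

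Other exact results concern critical points (Trager et al., 2020; Ladewig et al., 2026) or minima (Mulayoff & Michaeli, 2020; Ghosh et al., 2025; Kamber & Parhi, 2025; 2026). Arjevani (2026) explains multiplicities through symmetric reference configurations. To our knowledge, the irreducible factors and the Galois group at general weights have not been determined. The kernel dimension below agrees with the rank formula reported by Singh et al. (2021), and we claim no novelty for it.

**Sources of the Methods.** Restricting a polynomial to faces of its Newton polytope is a standard route to irreducibility (Gao, 2001). Shapiro (2026) and Faust (2026) study the related question for Jacobi pencils. We use the fact that the extreme exponents of a nonnegative polynomial are even (Reznick, 1978), together with degenerate perturbation theory (Kato, 1966). Galois obstructions to exact spectral computations appear in Bannister et al. (2014).

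## 3 EXACT FORM OF THE HESSIAN SPECTRUM

**Setup.** Fix $L\ge2$ and widths $d=(d_0,\dots,d_L)$. Put $D=d_0$, $K=d_L$ and $q=\min_l d_l$. The layers are $W_l\in\mathbb R^{d_l\times d_{l-1}}$. We write $W_{b:a}=W_b\cdots W_a$, with empty products equal to the identity. For the loss $\frac1{2n}\sum_i\|W_{L:1}x_i-y_i\|^2$, set

$$\Sigma=\tfrac1n\sum_i x_ix_i^\top,\qquad C=\tfrac1n\sum_i y_ix_i^\top,\qquad R=W_{L:1}\Sigma-C .$$

On a direction $X=(X_1,\dots,X_L)$, the Hessian $H$ has quadratic form

$$H[X]=\operatorname{tr}\big((JX)\Sigma(JX)^\top\big)+2\sum_{k<l}\big\langle R,\;W_{L:l+1}X_lW_{l-1:k+1}X_kW_{k-1:1}\big\rangle, \tag{2}$$

where $JX=\sum_lW_{L:l+1}X_lW_{l-1:1}$. Let $\chi(\lambda)=\det(\lambda I-H)$.

We treat two data models: *general* inputs, where $\Sigma$ is any symmetric matrix, and *whitened* inputs, where $\Sigma=sI$. In both we write $\Sigma=s\Sigma_0$ with $s=\Sigma_{11}$. Given the other variables, $R$ and $C$ determine each other. We therefore use $(W_1,\dots,W_L,R,\Sigma)$ as coordinates on a vector space $\mathcal P$. *Generic* means outside a proper algebraic subset.

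It helps to close the network into a cycle. Its *nodes* are $0,\dots,L$, indexed modulo $L+1$. Its *arrows* are $W_1,\dots,W_L$ and $W_{L+1}:=R^\top$. Define

$$t_l=d_{l-1}+d_{l+1}-1,\qquad e_l=\min(d_l,t_l),\qquad b_l=d_l-e_l,$$

except that for general inputs we put $e_0=d_0$ and $b_0=0$. Finally, let

$$\nu=\sum_{l=1}^L(d_{l-1}-q)(d_l-q),\qquad N=q\sum_{l=1}^L(e_{l-1}+e_l-q). \tag{3}$$

Every $e_l$ is at least $q$, so $N\ge Lq^2$.

### 3.1 BULK AND OUTLIERS

To each node attach a matrix built from the arrows that do not touch it:

$$R_l=W_{L:l+2}^\top R\,W_{l-1:1}^\top\ \ (0<l<L),\qquad Z_L=W_{L-1:1}\Sigma W_{L-1:1}^\top,\qquad Z_0=s\,W_{L:2}^\top W_{L:2}.$$

The matrix at node $l$ has generic rank $q_l=\min_{k\ne l}d_k$. Writing $\sigma_j$ for singular values and $\mu_j$ for the generically nonzero eigenvalues, put

$$B_l(\lambda)=\prod_{j=1}^{q_l}\big(\lambda^2-\sigma_j(R_l)^2\big)\ \ (0<l<L),\qquad B_l(\lambda)=\prod_{j=1}^{q_l}\big(\lambda-\mu_j(Z_l)\big)\ \ (l=0,L).$$

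These are characteristic polynomials with a power of $\lambda$ removed, so their coefficients are polynomials on $\mathcal P$.

> **Theorem 3.1.** For every architecture, in both data models and at every point of $\mathcal P$,
> $$\chi(\lambda)=\lambda^{\nu}\,\prod_{l=0}^{L}B_l(\lambda)^{b_l}\;Q(\lambda). \tag{4}$$
> Here $Q$ is monic of degree $N$, irreducible in $\mathbb C[\mathcal P][\lambda]$, and coprime to $\lambda$ and to every $B_l$. Whenever $\Sigma\succeq0$, the largest eigenvalue of $H$ is a root of $Q$.

Following Singh et al. (2026), we call the roots of $\prod_l B_l^{b_l}$ the *bulk* and the roots of $Q$ the *outliers*. The proof is in Appendices A.2 and A.3. It shows that every factor of $Q$ can be detected after two arrows are set to zero, where the spectrum is explicit.

**An Interpretation of the Bulk.** A hidden node contributes to the bulk exactly when it is at least as wide as its two neighbours together. Past that threshold, more width at that node adds no outliers. Some cases of (3), valid in both data models, are:

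| Widths | Number of outliers $N$ |
|---|---|
| $(1,m,1)$ | $2$ |
| $(1,m,1,m',1)$ | $4$ |
| $(D,m,1)$, $m\ge D$ | $3D-1$ |
| $(D,m,K)$, $D\ge K$, $m\ge D+K-1$ | $K(3D+K-2)$ |
| $(1,m,m,1)$ | $4m-1$ |
| $(q,\dots,q)$ | $Lq^2$ |

**The Eigenvectors.** Let $\mu\neq0$ be a root of $B_l$. For $z\in\mathbb R^{d_l}$ we define a direction $X(z)$, zero in all layers not mentioned, and a matrix $Y(z)$.

- For $0<l<L$, take unit vectors with $R_lp=\mu u$ and $R_l^\top u=\mu p$. Put
$$X_l=zp^\top,\qquad X_{l+1}=uz^\top,\qquad Y(z)=u(W_l^\top z)^\top+(W_{l+1}z)p^\top.$$
- For $l=L$, take a unit vector with $Z_Lu=\mu u$, and let $p=\Sigma W_{L-1:1}^\top u$. Put
$$X_L=zu^\top,\qquad Y(z)=u(R^\top z)^\top+(W_L^\top z)p^\top.$$
- For $l=0$ and whitened inputs, apply the previous case to the reversed network, given by $W_k\mapsto W_{L+1-k}^\top$ and $R\mapsto R^\top$. Reversal preserves (2) when $\Sigma=sI$.

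> **Theorem 3.2.** The equation $Y(z)=0$ imposes at most $t_l$ linear conditions on $z$, and its solutions satisfy $HX(z)=\mu X(z)$. If all layer gradients $G_l=W_{L:l+1}^\top RW_{l-1:1}^\top$ have rank $q$, then the directions with $G_l^\top X_l=0$ and $X_lG_l^\top=0$ for all $l$ form a $\nu$-dimensional subspace of $\ker H$. Generically these vectors span all eigenspaces other than those of the outliers.

### 3.2 THE GALOIS GROUP OF THE OUTLIERS

Let $\Bbbk$ be an algebraic closure of the field of complex rational functions in the weights, $R$ and $\Sigma_0$. Working over $\Bbbk(s)$ allows every algebraic function of those variables for free. Call an architecture *exceptional* if the inputs are whitened and $d=(D,1,K)$ with $D,K\ge2$.

> **Theorem 3.3.** For every non-exceptional architecture, the Galois group of $Q$ is $S_N$, both over $\mathbb C(\mathcal P)$ and over $\Bbbk(s)$.

The proof, in Appendix A.4, removes one neuron at a time. The second field gives an obstruction that goes beyond radicals.

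> **Corollary 3.1.** Let the architecture be non-exceptional with $N\ge5$, and fix generic weights, $R$ and $\Sigma_0$. As a function of the input scale $s$, no outlier can be built from $s$ and arbitrary constants by arithmetic operations, exponentials and integrals.

This covers logarithms and trigonometric formulas. It also covers formulas that use singular values of products of the weights, $R$ and $\Sigma$, since each of these is a constant times a power of $s$.

### 3.3 ALL NETWORKS WITH A CLOSED-FORM SPECTRUM

An eigenvalue has a *closed form* on a nonempty open subset of $\mathcal P$ if it is obtained there from rational functions on $\mathcal P$ by finitely many arithmetic operations and radicals.

> **Theorem 3.4.** The following are equivalent.
>
> (a) All eigenvalues of $H$ have closed forms.
>
> (b) The largest eigenvalue has a closed form on some open set with $\Sigma\succ0$.
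>
> (c) Every $W_l$, $1\le l\le L$, has a single row or a single column, and in addition:
> - for general inputs, $L+D+\min(D,K)\le6$;
> - for whitened inputs, either $\min(D,K)=1$ and $L\le4$, or $L=2$ and $\min(D,K)\le4$.

For example, $(1,m,1,m',1)$, $(1,m,1,1,K)$, $(2,1,m,1)$ and $(2,1,K)$ have closed forms for all $m,m',K$. The networks $(2,2,1)$, $(1,2,2)$ and $(1,2,2,1)$ do not, and neither does any network with five or more layers.

**The Closed Forms.** Suppose every layer has a single row or column. A hidden node of width greater than one then lies between a column $a$ and a row $b^\top$. Replace these two layers by the scalars $\frac12(\|a+b\|\pm\|a-b\|)$. Doing so at every such node gives a network of widths $(D,1,\dots,1,K)$, with layers $v^\top,c_2,\dots,c_{L-1},u$. Put

$$\pi=\prod_jc_j,\qquad g=(1/c_j)_j,\qquad \alpha=\pi^2v^\top\Sigma v,\qquad M=2\pi^2uv^\top\Sigma-\pi C,\qquad h=u^\top Mv .$$

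> **Proposition 3.1.** Suppose $\pi\ne0$ and $M$ has full rank. The outliers are the eigenvalues of
> $$\begin{pmatrix}\pi^2\|u\|^2\Sigma& M^\top u\,g^\top& M^\top\\ g\,u^\top M& h\,gg^\top+(\alpha\|u\|^2-h)\operatorname{diag}(g)^2& g\,v^\top M^\top\\ M& Mv\,g^\top&\alpha I_K\end{pmatrix} \tag{5}$$
> on the $N$-dimensional invariant subspace where the last block lies in the column space of $M$ and, for whitened inputs, the first block lies in its row space.

The middle block is absent when $L=2$. For $N\le4$ the classical formulas solve (5), and for $(1,m,1)$ it gives (1). In the exceptional family it gives

$$\lambda_i^\pm=\tfrac s2\big(\|u\|^2+\|v\|^2\big)\pm\tfrac12\sqrt{s^2\big(\|u\|^2-\|v\|^2\big)^2+4\sigma_i(M)^2},\qquad 1\le i\le\min(D,K). \tag{6}$$

## 4 APPLYING THE KEY RESULTS

### 4.1 TWO LAYERS WITH ANY INPUT AND OUTPUT SIZE

Let $d=(D,m,K)$, $P=(\lambda^2I-RR^\top)^{-1}$ and $P'=(\lambda^2I-R^\top R)^{-1}$. On $K\times D$ matrices define $\mathcal S(E)=E\Sigma$ and

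$$\mathcal K(E)=\lambda PE\,W_1^\top W_1+\lambda W_2W_2^\top EP'+PR\,E^\top W_{2:1}+W_{2:1}E^\top PR .$$

> **Proposition 4.1.** $\chi(\lambda)=\big(\lambda^{D-K}\det(\lambda^2I-RR^\top)\big)^m\det(I-\mathcal K\mathcal S)$.

The last determinant has size $KD$ at every width.

### 4.2 PAIRING OF THE OUTLIERS

For widths $(D,m,1)$, Singh et al. (2026, Section 4.1) hypothesize that two outliers sum to $\operatorname{tr}(H)/D$. Their experiments show a clear pair for orthogonal weights and decorrelated data, and only an approximate one otherwise.

> **Corollary 4.1.** (a) Let $d=(D,m,1)$, $\Sigma=I$, $C=0$ and $W_1^\top W_1=cI$ with $c>0$. Then both roots of $\lambda^2-\frac1D\operatorname{tr}(H)\lambda-3\|W_{2:1}\|^2$ are eigenvalues of $H$.
>
> (b) For every non-exceptional architecture with $N\ge3$, generically no two outliers sum to $\operatorname{tr}(H)/D$. This includes $(D,m,1)$ for all $D,m\ge2$.

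## 5 CONCLUSION AND DISCUSSION

**Summary.** The division of the spectrum into bulk and outliers, known for $(1,m,1)$, holds exactly for every linear network. The outlier polynomial never factors further, and Theorem 3.4 says precisely when it can be solved.

**Limitations and Future Work.** The factorization holds at every point, but the impossibility results concern formulas valid on open sets. They leave room for closed forms on thinner sets, such as minima or balanced weights. The bulk is given by singular values, which need not be radicals when $q\ge5$. We do not treat nonlinear networks or self-attention.

## A PROOFS

### A.1 PRELIMINARIES

*Factor* always means a factor that is monic in the spectral variable and has polynomial coefficients. We write $\lambda^*$ for an unspecified power of $\lambda$.

A factor of $\chi$ has real roots at real points, hence real coefficients. If a connected group acts linearly on the parameters and fixes a monic polynomial, it fixes each of its finitely many factors. This applies to $\chi$ and to $\prod_lSO(d_l)$, acting by a change of basis at each node.

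**Lemma A.1.** Let $M$ be an $a\times b$ matrix of indeterminates and $e=\min(a,b)$. Then $\prod_{i\le e}(\kappa-\sigma_i(M)^2)$ has Galois group $S_e$ over $\mathbb C(M)$. In particular, it is irreducible.

*Proof.* The resolvent $\prod_{\tau\in S_e}(\kappa-\sum_i i\,\sigma_{\tau(i)}^2)$ has polynomial coefficients and is fixed by $SO(a)\times SO(b)$. So are its factors. On diagonal matrices its roots are $e!$ distinct polynomials. A quarter-turn in the same coordinate plane on both sides swaps two diagonal entries, and these swaps permute the roots transitively. So the resolvent is irreducible, and the splitting field has degree $e!$. ∎

Let $d'$ arise from $d$ by adding a neuron at node $l$. Primes denote the objects attached to $d'$. Embed $\mathcal P$ in $\mathcal P'$ by padding the two arrows at $l$ with zeros. If $l=0$, also put $\Sigma'=\Sigma\oplus s$.

**Lemma A.2.** $\chi'|_{\mathcal P}=\lambda^*\chi B_l$.

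*Proof.* Flipping the sign of the new neuron fixes each point of $\mathcal P$, so it commutes with $H'$. Hence $H'$ is the direct sum of $H$ and a block on the new weights. Let $a^\top$ be the new row of $X_l$ and $c$ the new column of $X_{l+1}$. By (2), the form of this block is $2c^\top R_la$ for hidden $l$, $a^\top Z_La$ for $l=L$, and $c^\top Z_0c$ for $l=0$. ∎

### A.2 THE FACTORIZATION AND THEOREM 3.2

**The bulk eigenvectors.** The matrix $Y(z)$ lies in the space $\mathcal T=\{ua^\top+cp^\top\}$, which has dimension $t_l$.

For hidden $l$, merge $W_{l+1}W_l$ into a single layer, and let $\Phi$ be the differential of this merging map. The chain rule gives $H=\Phi^\top\widetilde H\Phi+F_l$. Here $\widetilde H$ is the Hessian of the merged network, and $F_l[X]=2\langle R_l,X_{l+1}X_l\rangle$. The operator $F_l$ sends $(X_l,X_{l+1})$ to $(X_{l+1}^\top R_l,\,R_lX_l^\top)$, so $F_lX(z)=\mu X(z)$. The only nonzero component of $\Phi X(z)$ is $Y(z)$. This proves the claim for hidden nodes.

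For $l=L$, put $A=W_{L-1:1}$, and let $J_A$ be the differential of this product. If $X$ is supported on the last layer, then

$$(HX)_L=X_LZ_L,\qquad (HX)_{<L}=J_A^\top\big(W_L^\top X_LA\Sigma+X_L^\top R\big). \tag{7}$$

For $X=X(z)$ these equal $\mu X_L$ and $J_A^\top Y(z)$. The case $l=0$ follows by reversal.

**The kernel.** Each $G_l$ factors through every node, so it has rank at most $q$. The gradient map therefore takes values in a product of determinantal varieties of total codimension $\nu$. Its differential is $H$, so $\dim\ker H\ge\nu$ everywhere.

When all $G_l$ have rank $q$, the image of $H$ lies in the tangent space of that product. The normal space is the one described in Theorem 3.2. It lies in $\ker H$ because $H$ is symmetric.

Generically $\dim\ker H=\nu$. For $d=(q,\dots,q)$, take $W_l=R=I$ and $\Sigma=0$. Then $(HX)_l=\sum_{k\ne l}X_k^\top$, which is invertible. Now add neurons one at a time. By Lemma A.2, each raises the generic rank by at least $2q$ at a hidden node and at least $q$ at an end node. This matches the increase in the upper bound $\sum_lq(d_{l-1}+d_l-q)$ on the rank.

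**The factorization.** Diagonal matrices show that each $B_l$ generically has simple nonzero roots. Rescaling the arrows independently multiplies the roots of different $B_l$ by different monomials. So the $B_l$ are pairwise coprime.

The eigenvectors above now show that $\lambda^\nu\prod B_l^{b_l}$ divides $\chi$ at generic real points. The remainder in this monic division therefore vanishes identically. This gives (4), with $\lambda\nmid Q$.

If $b_l>0$, then $d_l$ exceeds the widths of its neighbours, so $q_l=q$. Counting degrees gives $\deg Q=N$. The last sentence of Theorem 3.2 follows once $Q$ is shown to be coprime to the $B_l$, which is done below.

### A.3 IRREDUCIBILITY

For $1\le k<l\le L+1$, the *corner* $\{k,l\}$ is the subspace of $\mathcal P$ on which the arrows $W_k$ and $W_l$ vanish.

**Lemma A.3.** A factor of $\chi$ that restricts to a power of $\lambda$ on every corner is a power of $\lambda$.

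*Proof.* Take a factor that is not a power of $\lambda$. Let $p_1$ be the sum of its roots and $p_2$ the sum of their squares. Both are polynomials on $\mathcal P$. Moreover $p_2\not\equiv0$ and $0\le p_2\le\operatorname{tr}H^2$.

For fixed weights, $\operatorname{tr}H^2$ is a quadratic form in $(R,\Sigma)$. So $p_2$ is a positive semidefinite quadratic form in $(R,\Sigma)$, and its zero set is a linear subspace. Hence $p_2$ cannot vanish identically on both $\{\Sigma=0\}$ and $\{R=0\}$.

- If $p_2\not\equiv0$ on $\{\Sigma=0\}$, fix $R$ so that $f=p_2$ is a nonzero polynomial in the weights. Then $0\le f\le\operatorname{tr}H^2$. Put $j=2$.
- Otherwise fix $R=0$ and $\Sigma\succ0$ with $p_2\not\equiv0$ in the weights. Then $H\succeq0$, so $f=p_1$ is nonzero and $0\le f\le\operatorname{tr}H$. Put $j=1$.

In both cases the upper bound is homogeneous of degree $2(L-j)$ in the weights and has degree at most $2$ in each layer. Rescaling shows that $f$ has the same two properties.

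Take the top-degree part of $f$ in $W_1$, then the top-degree part of that in $W_2$, and so on. Each step is a limit of positive rescalings. So the result $f_0$ is nonzero, nonnegative and homogeneous in each layer. Its degree in each layer is therefore $0$ or $2$, and exactly $j$ layers have degree $0$.

Setting these $j$ layers to zero turns $f$ into $f_0$, since no other multidegree is possible. So the factor has a nonzero root somewhere on a corner. ∎

Let $l$ be a node, with $l\ne0$ if the inputs are general. We call the corner on which both arrows at $l$ vanish the *corner of node $l$*. On it, $\chi=\lambda^*B_l^{d_l}$ and every other $B_k$ is a power of $\lambda$. Hence $Q=\lambda^*B_l^{e_l}$ there.

**Lemma A.4.** Let $\omega$ be a real point on the corner of node $l$, with $\Sigma\succ0$. Let $\mu>0$ be a simple root of $B_l$ at $\omega$. In any factor of $Q$, the multiplicity of $\mu$ at $\omega$ is $0$ or $e_l$.

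*Proof.* By reversal we may assume $l\ge1$.

**Perturbing the corner.** Replace the two vanishing arrows by $\varepsilon U$ and $\varepsilon V$, keeping all other coordinates fixed. List the layers adjacent to node $l$ first. Then

$$H=\begin{pmatrix}H_0+\varepsilon^2Y^\top\Gamma Y&\varepsilon Y^\top\Lambda^\top+O(\varepsilon^3)\\ \varepsilon\Lambda Y+O(\varepsilon^3)&O(\varepsilon^2)\end{pmatrix},$$

where $H_0$, $\Gamma$ and $\Lambda$ do not depend on $(U,V)$. The blocks are as follows.

- For hidden $l$, $H_0=F_l$ and $Y(X)=X_{l+1}U+VX_l$. Also $\Gamma[E]=\|W_{L:l+2}EW_{l-1:1}\Sigma^{1/2}\|^2$. The map $\Lambda$ is the block of $\widetilde H$, at merged weight zero, from the merged layer to the other layers.
- For $l=L$, equation (7) gives $H_0X_L=X_LZ_L$, $Y(X)=U^\top X_LA\Sigma+X_L^\top V^\top$, $\Gamma=0$ and $\Lambda=J_A^\top$.

The $\mu$-eigenspace of $H_0$ is $\{X(z)\}$. On it, $Y$ is the map $z\mapsto Y(z)\in\mathcal T$ of Section 3.1, with $U,V$ in place of the two arrows. As $(U,V)$ varies, every linear map $\mathbb R^{d_l}\to\mathcal T$ occurs.

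Take the Schur complement of the lower right block. It shows that the $d_l$ eigenvalues near $\mu$ are $\mu+\varepsilon^2\kappa_i+o(\varepsilon^2)$. Here the $\kappa_i$ are the eigenvalues of $Y^\top SY$ compressed to $\{X(z)\}$, and $S=\Gamma+\mu^{-1}\Lambda^\top\Lambda$.

**The form $S$ is positive definite on $\mathcal T$.** Suppose $E\in\mathcal T$ has $\Gamma[E]=0$ and $\Lambda E=0$.

Let $l$ be hidden. If $l+2\le L$, the component of $\Lambda E$ in layer $l+2$ is $W_{L:l+3}^\top RW_{l-1:1}^\top E^\top$. If $l+1=L$, then $\Gamma[E]=0$ gives $EW_{l-1:1}=0$. Either way $R_lE^\top=0$.

Likewise, if $l\ge2$, the component in layer $l-1$ is $E^\top W_{L:l+2}^\top RW_{l-2:1}^\top$. If $l=1$, then $W_{L:3}E=0$. Either way $E^\top R_l=0$. Hence $Ep=0$ and $E^\top u=0$. So $E$ is orthogonal to $\mathcal T$, and $E=0$.

Let $l=L$. The image of $J_A$ contains all left and right multiples of $A$, so $A^\top E=0$ and $EA^\top=0$. Since $Ap=\mu u$, the first equation gives $u^\top E=0$. Thus $E=cp^\top$ for some $c$. The second equation reads $\mu cu^\top=0$, so $E=0$.

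**The leading forms.** Consequently $\prod_i(\kappa-\kappa_i)=\det(\kappa I-M^\top M)$, where the $t_l\times d_l$ matrix $M$ is a surjective linear function of $(U,V)$. If a factor $P$ of $\chi$ has $\mu$ as a root of multiplicity $m$ at $\omega$, then

$$P(\mu+\varepsilon^2\kappa)=c\,\varepsilon^{2m}\big(P^\sharp(\kappa)+O(\varepsilon)\big).$$

Here $c$ is a nonzero constant, and $P^\sharp$ is monic of degree $m$ with coefficients polynomial in $(U,V)$. The map $P\mapsto P^\sharp$ is multiplicative. Also $B_l^\sharp=\kappa$, because $B_l$ does not involve the two arrows at $l$. Therefore

$$Q^\sharp=\prod_{i\le e_l}\big(\kappa-\sigma_i(M)^2\big).$$

This is irreducible by Lemma A.1, so a factor of $Q$ has $m=0$ or $m=e_l$. ∎

*Proof of Theorem 3.1.*

**Finding one factor.** Consider the *chain points* of $\mathcal P$. At these, $\Sigma=sI$, and $W_l$ and $R$ vanish except for their $(1,1)$ entries $w_l$ and $r$. Put $\pi=\prod w_l$ and $g=(1/w_l)_l$. By Lemma A.2, $\chi$ is divisible there by the characteristic polynomial $\psi$ of

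$$-r\pi\operatorname{diag}(g)^2+(s\pi^2+r\pi)\,gg^\top .$$

This polynomial has degree one in $s$. If it were reducible, it would have a root independent of $s$. Strict interlacing excludes this when $r\pi\neq0$ and the $w_l^2$ are distinct. So $\psi$ is irreducible, of degree $L\ge2$.

On chain points every $B_l$ splits into linear factors. Hence $\psi$ divides the restriction of some irreducible factor $Q_1$ of $Q$, and $Q_1$ divides no $B_l$. On the corners,

$$\psi=\lambda^{L-2}\Big(\lambda^2-r^2\prod_{j\ne k,l}w_j^2\Big)\ \ (l\le L),\qquad \psi=\lambda^{L-1}\Big(\lambda-s\prod_{j\ne k}w_j^2\Big)\ \ (l=L+1). \tag{8}$$

**This factor exhausts every corner.** On the corner $\{k,l\}$ only one term of (2) survives. The nonzero eigenvalues of $H$ are

$$\pm\,\sigma_i(W_{l-1:k+1})\,\sigma_j(W_{L:l+1}^\top RW_{k-1:1}^\top)\quad\text{if } l\le L,$$

$$\sigma_i(W_{L:k+1})^2\,\mu_j(W_{k-1:1}\Sigma W_{k-1:1}^\top)\quad\text{if } l=L+1 .$$

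The two vanishing arrows cut the cycle into two arcs. The index $i$ runs up to the smallest width on one arc, and $j$ up to the smallest width on the other.

Restrict to points of the corner at which all arrows and $\Sigma$ are diagonal. The eigenvalues become signed monomials in the diagonal entries. By (8), the roots of $Q_1$ include one of them, and one of each sign if $l\le L$.

A quarter-turn in a coordinate plane, applied at all nodes of one arc, fixes $Q_1$. It swaps two values of $i$ or two values of $j$. So every one of the signed monomials is a root of $Q_1$.

If the corner is not the corner of a node, these signed monomials are pairwise distinct, so they are simple roots of $\chi$. On the corner of a node $a$, each has multiplicity $e_a$ in $Q$. Choose a diagonal point with $\Sigma\succ0$ at which a given one is positive and differs from the others. Lemma A.4 shows that it has multiplicity $e_a$ in $Q_1$ as well.

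Thus $Q_1$ contains all nonzero roots of $Q$ at a generic diagonal point of the corner. Such a point attains the generic ranks of all the matrices involved. So $Q$ has as many nonzero roots there as at a generic point of the corner. The number of nonzero roots of $Q_1$ cannot increase under specialization. Therefore $Q/Q_1$ is a power of $\lambda$ on the whole corner.

By Lemma A.3 and $\lambda\nmid Q$, we conclude that $Q=Q_1$.

**The largest eigenvalue.** Take a generic point with $\Sigma\succ0$. Then $\lambda_{\max}>0$, since $\operatorname{tr}H>0$. Suppose $\lambda_{\max}=\mu$ is a root of some $B_l$ with $b_l>0$.

By Appendix A.2 and the positivity of the first term of (2), $H[X(z)]\ge\mu\|X(z)\|^2$ for every $z$. So every $X(z)$ is a top eigenvector, and $\mu$ has multiplicity at least $d_l$. But (4) and coprimality give multiplicity $b_l<d_l$. Hence $Q(\lambda_{\max})=0$. Continuity extends this to all points with $\Sigma\succeq0$. ∎

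### A.4 THE GALOIS GROUP

*Proof of Theorem 3.3.* Let $\mathcal G(d)$ and $\mathcal M(d)$ be the Galois groups of $Q$ over $\mathbb C(\mathcal P)$ and over $\Bbbk(s)$. The first is transitive by Theorem 3.1. The second is a normal subgroup of the first, because $\Bbbk(s)/\mathbb C(\mathcal P)$ is Galois.

**Specialization.** We use the following classical fact (Lang, 2002, Ch. VII, §2). Let $f$ be monic over an integrally closed domain $A$, and let $\mathfrak p$ be a prime ideal with $f\bmod\mathfrak p$ separable. Then the Galois group of $f\bmod\mathfrak p$ over $\operatorname{Frac}(A/\mathfrak p)$ is a permutation subgroup of that of $f$ over $\operatorname{Frac}A$.

Take $A=\bar A[s]$, where $\bar A$ is the integral closure in $\Bbbk$ of the polynomial ring in the variables other than $s$. It follows that any separable restriction of $Q$ to an affine subspace of those variables yields a subgroup of $\mathcal M$.

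**The induction scheme.** We prove $\mathcal M=S_N$ by induction on the total number of neurons. For $(1,1,1)$, the discriminant of (1) is a quadratic in $s$, whose own discriminant is $-16r^2(w^2-v^2)^2\ne0$. So it is not a square in $\Bbbk(s)$, and $\mathcal M=S_2$.

Say that $d'$ *reduces* to a smaller architecture $d$ if $\mathcal M(d)=S_N$ implies that $\mathcal M(d')$ contains all permutations of some $N$ roots that fix the others. The *cost* of the reduction is $N'-N$. Call the reduction *good* if $d$ is non-exceptional, and either $N'$ is prime or the cost is less than $N'/2$.

A good reduction completes the induction step. Call two roots equivalent if they are equal or their transposition lies in $\mathcal G(d')$. This is an invariant equivalence relation, so its classes have a common size. That size divides $N'$ and is at least $N\ge2$, so it equals $N'$. Hence $\mathcal G(d')=S_{N'}$. The normal subgroup $\mathcal M(d')$ contains a transposition, so it is $S_{N'}$ too.

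We construct three reductions and then show that a good one always exists.

**Reduction 1: removing a neuron without changing $q$.** Lemma A.2 and (4) give

$$Q'|_{\mathcal P}=Q\prod_kB_k^{\,e_k'-e_k}.$$

Indeed $q_k=q$ at every node involved, and by (3) the degrees agree, so no power of $\lambda$ remains. All exponents are $0$ or $1$, so the right side is separable. Every $B_k$ splits over $\Bbbk(s)$, since its roots are constants or constant multiples of $s$. Specialization gives the reduction.

**Reduction 2: deleting a $1\times1$ layer when $L\ge3$.** Call this layer $w$. Use the coordinates $\varepsilon=1/w$, $\widetilde R=wR$ and $\widetilde\Sigma=w^2\Sigma$, which leave the field $\Bbbk(s)$ unchanged. By (2), $H'$ is polynomial in these coordinates. At $\varepsilon=0$ it equals $H\oplus0$, where $H$ is the Hessian of the shorter network with data $(\widetilde R,\widetilde\Sigma)$.

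The two networks have the same $\nu$ and the same bulk factors. So $Q'|_{\varepsilon=0}=\lambda Q$, which is separable. This is a reduction of cost $1$.

**Reduction 3: from $d'=(q,\dots,q)$ to $d=(q,\dots,q,q-1)$, for $q\ge2$.** Here $Q'=\chi'$ and $\chi=\lambda^{L-1}Q$. Restrict the last row of $R$ to be $(0,\dots,0,\varepsilon)$.

At $\varepsilon=0$, let $x$ span $\ker R$, and let $y$ be the last basis vector, so that $y^\top R=0$. Put

$$n_l=W_{L:l+1}^{-1}\,yx^\top\,W_{l-1:1}^{-1}.$$

Since $Rx=0$ and $y^\top R=0$, the second term of (2) pairs $n_l$ to zero with every direction. Also $Jn_l=yx^\top$. So $\ker H'$ contains the $(L-1)$-dimensional space

$$\mathcal N=\Big\{(c_ln_l)_l:\ \sum_l c_l=0\Big\}.$$

Write $\chi'|_{\varepsilon=0}=\lambda^{L-1}\widetilde Q$. By Lemma A.2, setting the last row of $W_L$ to zero turns $\widetilde Q$ into $QB_L$. Hence $\widetilde Q$ is separable, with nonzero roots. Let $\Bbbk_1$ be the analogue of $\Bbbk$ for the variables other than $s$ and $\varepsilon$. By specialization, if $\mathcal M(d)=S_N$, then the group of $\widetilde Q$ over $\Bbbk_1(s)$ contains all permutations of some $N$ roots that fix the others.

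It remains to control the $L-1$ small roots. By (2), the derivative of $H'$ in $\varepsilon$ restricts on $\mathcal N$ to the form

$$2\gamma\sum_{k<l}c_kc_l=-\gamma\sum_lc_l^2,\qquad \gamma=x_q\;x^\top W_{L:1}^{-1}y\not\equiv0 .$$

The squared norm on $\mathcal N$ is $\sum_l\|n_l\|^2c_l^2$. So the small roots are $-\varepsilon\gamma/\eta_i+O(\varepsilon^2)$. Here the $\eta_i$ are the eigenvalues of $\operatorname{diag}(\|n_l\|^2)$ compressed to the hyperplane $\sum c_l=0$.

Rescaling the layers shows that the $\|n_l\|^2$ are generically distinct. By strict interlacing, so are the $\eta_i$. Neither they nor $\gamma$ depend on $s$.

By Hensel's lemma, applied to $\varepsilon^{1-L}\chi'(\varepsilon\kappa)$, the small roots are distinct elements of $\Bbbk_1(s)[[\varepsilon]]$. The other roots lift those of $\widetilde Q$ uniquely to $\mathbb F[[\varepsilon]]$, where $\mathbb F$ is the splitting field of $\widetilde Q$ over $\Bbbk_1(s)$.

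Let $\operatorname{Gal}(\mathbb F/\Bbbk_1(s))$ act on the coefficients of Puiseux series in $\varepsilon$. It fixes $s$ and the Puiseux series over $\Bbbk_1$, which contain an algebraic closure of $\Bbbk_1(\varepsilon)$. It fixes the small roots, and it permutes the others as it permutes the roots of $\widetilde Q$. One more specialization gives the reduction. Its cost is $L+q-1$.

**A good reduction exists when $q\ge2$.** If all widths equal $q$, then Reduction 3 is good, because $2(L+q-1)<Lq^2=N'$.

Otherwise remove a neuron from a widest node $l$. Each neighbour $k$ then has $t_k\ge d_l'+q-2\ge d_k$, so $e_k$ does not change. The cost is at most $2q<Lq^2\le N$, so the reduction is good.

**A good reduction exists when $q=1$.** Let $d'\neq(1,1,1)$ be non-exceptional. Removing a neuron cannot make it exceptional. If some $b_l'>0$, removing a neuron at $l$ changes no $e_k$ and costs $0$.

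So assume that all $b_l'=0$, and put $\xi_l=d_l'-1$. Then

$$\xi_l\le\xi_{l-1}+\xi_{l+1},\qquad N'=\sum_{l=1}^L(1+\xi_{l-1}+\xi_l), \tag{9}$$

where the inequality at node $0$ is omitted for general inputs.

Removing a neuron at $l$ lowers $e_l$ by one. It lowers $e_k$ at a neighbour $k$ by at most one, and only if the inequality at $k$ is present and is an equality. Each lowered hidden node costs $2$, and each lowered end node costs $1$. This gives the following bounds.

- If $\xi_0\ne\xi_L$, remove at the wider end. The other end is not lowered, so the cost is at most $3$.
- If $\xi_0=\xi_L>0$, remove at node $0$ when $\xi_1=0$, and at node $L$ when $\xi_1>0$. Then $e_1$, respectively $e_0$, is not lowered, so the cost is at most $3$.
- If $\xi_0=\xi_L=0$ and $\xi\neq0$, remove at the first widest node. Its left neighbour is not lowered, so the cost is at most $4$.

This yields a good reduction except in three cases: (i) $\xi=0$; (ii) $N'\in\{4,6\}$; (iii) $N'=8$ and $\xi_0=\xi_L=0$.

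*Suppose $L\ge3$.* In each of these cases there is a $1\times1$ layer. If there were none, every summand in (9) would be at least $2$. One of the hidden nodes $1,2$ would have $\xi_l>0$, and by (9) so would one of its neighbours. Then $N'\ge2L+1$. This leaves only (iii) with $L=3$, which is impossible because $N'$ would be odd.

Now apply Reduction 2, which costs $1<N'/2$. Its result is exceptional only for whitened $(D,1,1,K)$ with $D,K\ge2$. There (9) forces $D=K$ and $N'=2D+1$, which is none of (i)–(iii).

*Suppose $L=2$.* Only (ii) can occur. If $\xi_0>\xi_1+\xi_2$, removing an input neuron costs $1$.

Otherwise all three inequalities in (9) hold. One of the $\xi_l$ is zero, so the other two share a value $a$. Since $2+3a\notin\{4,6\}$, the zero one is $\xi_1$. Thus $d'=(D,1,D)$ with $D\geq2$. The inputs are general, because $d'$ is non-exceptional. Removing an output neuron then costs $1$. ∎

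*Proof of Corollary 3.1.* Take the minimal polynomial of a primitive element of the splitting field of $Q$ over $\mathbb C(\mathcal P)$. By Theorem 3.3 it has degree $N!$ and is irreducible over $\Bbbk(s)$. By the Bertini–Noether theorem, it stays irreducible over $\mathbb C(s)$ for generic values of the other variables. So the outliers are the branches of one algebraic function of $s$, with monodromy group $S_N$.

An algebraic function built from its variable and constants by arithmetic operations, exponentials and integrals has solvable monodromy group (Khovanskii, 2004). The group $S_N$ is not solvable for $N\ge5$. ∎

### A.5 THE CLOSED FORMS

*Proof of Proposition 3.1.* The loss depends on the pair $(a,b)$ only through $\langle a,b\rangle=\frac14(\|a+b\|^2-\|a-b\|^2)$. Rotating $a+b$ and $a-b$ independently is an isometry of weight space that preserves the loss, hence the spectrum. Rotate both onto the first axis. By Lemma A.2, the unused neurons at node $l$ contribute $B_l^{d_l-1}=B_l^{b_l}$.

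Up to a constant, the remaining network has loss $\frac12\pi^2\|u\|^2v^\top\Sigma v-\pi u^\top Cv$. Differentiating twice gives (5).

Vectors in the last block that are orthogonal to the columns of $M$ are eigenvectors with eigenvalue $\alpha$. They account for $B_L^{b_L}$. For whitened inputs, vectors in the first block that are orthogonal to the rows of $M$ account for $B_0^{b_0}$ in the same way. Since $\nu=0$, the orthogonal complement carries $Q$. ∎

*Proof of Theorem 3.4.* Clearly (a) implies (b). If (b) holds, then by Theorem 3.1 one root of the irreducible polynomial $Q$ lies in a radical extension. So $Q$ has solvable Galois group. It remains to show that this solvability is equivalent to (c) and implies (a).

In the non-exceptional case, solvability means $N\le4$, by Theorem 3.3. This forces $q=1$, since $N\ge Lq^2$.

Suppose some layer has both dimensions at least $2$. Then $e_{l-1},e_l\ge2$ at its two ends. It contributes at least $3$ to $N$, and an adjacent layer contributes at least $2$. So $N\ge5$.

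If no layer has both dimensions at least $2$, then every hidden $e_l$ equals $1$ and $e_L=\min(D,K)$. Also $e_0=D$ for general inputs and $e_0=\min(D,K)$ for whitened inputs. Then $N=L-2+e_0+e_L$, and $N\le4$ is condition (c).

In the exceptional case, (6) shows that the outliers are radicals exactly when the $\sigma_i(M)^2$ are. The entries of $M=2suv^\top-C$ are independent variables over $\mathbb C(u,v,s)$. By Lemma A.1, this happens exactly when $\min(D,K)\le4$, which is again (c).

Finally, (c) implies $q=1$. So every $B_l$ that occurs in (4) has degree at most two, and (a) follows. ∎

### A.6 TWO-LAYER NETWORKS

*Proof of Proposition 4.1.* We have $H=J^\top\mathcal SJ+F$, where

$$J^\top E=(W_2^\top E,\ EW_1^\top),\qquad F(X_1,X_2)=(X_2^\top R,\ RX_1^\top).$$

The operator $F$ is a direct sum of $m$ copies of $\begin{pmatrix}0&R^\top\\R&0\end{pmatrix}$. This gives the first factor in the statement. Moreover, $F^2(X_1,X_2)=(X_1R^\top R,\ RR^\top X_2)$.

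Substituting into $(\lambda-F)^{-1}=(\lambda+F)(\lambda^2-F^2)^{-1}$ and using $RP'=PR$ gives $J(\lambda-F)^{-1}J^\top=\mathcal K$. The matrix determinant lemma finishes the proof. Singh et al. (2026, Appendix B.3) use the same lemma for a network with a bias. ∎

*Proof of Corollary 4.1.* (a) Here $R=W_{2:1}$. Put $\rho=\|R\|^2$ and $\tau=c+\|W_2\|^2$. Then $\operatorname{tr}H=D\tau$, and

$$(I-\mathcal K)R=\frac{\lambda^2-\tau\lambda-3\rho}{\lambda^2-\rho}\,R .$$

If $\rho>0$ and $\tau\ne2\sqrt\rho$, the roots of the numerator avoid $0$ and $\pm\sqrt\rho$. They are then eigenvalues by Proposition 4.1. The remaining cases follow by continuity.

(b) The product $\prod_{i<j}(\lambda_i+\lambda_j-\operatorname{tr}(H)/D)$ over pairs of outliers is a polynomial on $\mathcal P$. If it vanished identically, some sum, say $\lambda_1+\lambda_2$, would lie in $\mathbb C(\mathcal P)$. The transposition $(2\,3)$ from Theorem 3.3 would then give $\lambda_2=\lambda_3$. This is impossible, because $Q$ is irreducible. ∎
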